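# On Breaking the Quadratic Barrier for Gaussian Data with Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubs, the few points that fill most k-nearest neighbor (kNN) lists, are usually seen as a symptom of the curse of dimensionality. We show that they also give polynomial speedups for proximity search. We present *HubJoin*, an algorithm for $n$ independent samples from a given Gaussian, with any covariance and in any dimension $d$, under the L2 distance. Up to factors $n^{o(1)}\mathrm{poly}(d)$, it finds the exact closest pair with probability $1-o(1)$ in time $n$. With recall $1-o(1)$, it computes a similarity join of expected size $M\ge1$ in time $n\sqrt M$ and the kNN graph in time $n^{5/3}k^{1/3}$. The join bound holds for every given mixture of polylogarithmically many Gaussians, and the other two hold when the components share a covariance. The join and graph exponents are optimal among bucketing schemes chosen independently of the sample. For i.i.d. coordinates and bounded coordinatewise distances in sufficiently high dimension, we also determine the optimal exponent of comparison-based kNN graph construction for fixed $k$.

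## Introduction

In high dimensions, a few points appear in the kNN lists of many others (Radovanović, Nanopoulos, and Ivanović 2010). Standard methods for measuring and reducing this *hubness* start from the kNN graph, which takes $O(n^2)$ distance computations. Dong et al. (2025) proposed SamHub to avoid this cost. It selects candidate hubs from $s$ sampled kNN lists and then compares every point with the candidates only. Their theorems concern the top hub. They leave open whether the lists computed in the second step are correct, and hence whether the quadratic barrier can be broken for the graph itself.

The usual tools do not break it, even for standard normal data. When $d\gg\ln n$, a typical point is only $1+O(\sqrt{\ln n/d})$ times farther than the nearest neighbor. The guarantees of locality-sensitive hashing then degrade to $n^{1-o(1)}$ per query.

We show that, for Gaussians, hubness compensates for this loss. A close pair differs from a random pair in two ways: its endpoints are correlated, and each endpoint is an unusual point, namely a hub. Discarding non-hubs saves time and space. The saved space can be spent on storing each hub in many buckets, which exploits the correlation. We prove that the two effects together give the same speedup guarantee for every covariance.

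| Problem | Given model | Guarantee | Time |
|---|---|---|---|
| Join of expected size $M\ge1$ | Gaussian mixture | recall $1-o(1)$ | $n\sqrt M$ |
| Closest pair | mixture, common covariance | exact with probability $1-o(1)$ | $n$ |
| Random kNN query, index size $n$ | mixture, common covariance | recall $1-o(1)$ | $n^{2/3}k^{1/3}$ |
| kNN graph | mixture, common covariance | recall $1-o(1)$ | $n^{5/3}k^{1/3}$ |

Table 1: Expected costs for L2, up to factors $n^{o(1)}\mathrm{poly}(d)$. Mixtures have polylogarithmically many components.

Theorems 1–3 prove the bounds in Table 1. For a single Gaussian with $d\le n^{1/3}$, the model can be estimated from the data. Theorem 4 gives matching lower bounds for the join and the graph among sample-independent bucketing schemes.

Theorem 5 returns to SamHub. For i.i.d. coordinates, a bounded coordinatewise distance, fixed $k$ and $d\gg\ln n$, it identifies an exponent $\theta\le1$. If $\theta<1$, SamHub computes almost all kNN lists exactly with $s=n^{\theta+\epsilon}$. In sufficiently high dimension, no comparison-based algorithm has a better exponent.

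## Related Works

In fixed dimension, all nearest neighbors can be found in $O(n\log n)$ time, with a constant at least exponential in $d$ (Vaidya 1989). In polylogarithmic dimension, the worst-case closest pair problem needs nearly quadratic time under the Strong Exponential Time Hypothesis (Karthik and Manurangsi 2019). For uniform binary vectors with $d=c\log n$, Alman, Andoni, and Zhang (2024) obtain time $n^{2-\Omega(\log\log c/\log c)}$, whose exponent tends to 2 as $c$ grows. Faster algorithms are known for a *planted* pair that is much closer than the natural closest pair (Valiant 2015). Khanna, Padaki, and Waingarten (2026) obtain query time $o(nd)$ for Gaussian-like data, assuming that a perfect balanced halfspace tree exists. We know of no earlier subquadratic exponent that holds uniformly over Gaussian covariances and dimensions.

The closest idea is due to Kane and Williams (2019). They observe that random orthogonal vectors are unusually sparse, and search only among sparse vectors. Their saving vanishes in the hardest regime of that problem. Tanaka, Matsui, and Satoh (2021) remove antihubs from an index as a heuristic. In lossy compression, Zamir and Rose (2001) and Kontoyiannis and Zamir (2006) show that the matching word of a random codebook has an atypical, tilted distribution, which lowers the entropy of its index. This is the hub effect that we use.

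Our buckets follow Dubiner (2010), the product filters of Becker et al. (2016), and the asymmetric filters of Andoni et al. (2017). Lower bounds by hypercontractivity also appear in the last work. The main new ingredients are two inequalities, Lemmas 4 and 6. They show that hubness pays for enough buckets to give the optimal exponents for all covariances at once.

## Finding Close Pairs with HubJoin

The data set $\mathcal X$ consists of $n$ independent samples from a known mixture of $K\le(\ln n)^{O(1)}$ nondegenerate Gaussians in $\mathbb R^d$. A point is not its own neighbor. We give each point a component label drawn from its posterior distribution. Given the labels, the points are independent samples from their components. It therefore suffices to handle two components $\mu_1,\mu_2$ at a time, possibly equal.

We model a close pair by a Gaussian law $\pi$ on $\mathbb R^d\times\mathbb R^d$ with marginals $\nu_1,\nu_2$. Define

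$$\ell=\ln\frac{d\pi}{d(\mu_1\otimes\mu_2)},\qquad D=\mathbf E_\pi[\ell],\qquad \Gamma_j=\mathrm{KL}(\nu_j\|\mu_j).$$

If $I$ is the mutual information of the two endpoints under $\pi$, then

$$D=\Gamma_1+\Gamma_2+I.\tag{1}$$

The terms $\Gamma_j$ measure hubness and $I$ measures correlation. Put $L=\ln n$, $\delta=L^{0.55}$ and $\Delta=L^{0.8}$. The *hub regions* are

$$\mathcal H_j=\left\{x:\ln\frac{d\nu_j}{d\mu_j}(x)\ge\Gamma_j-\Delta\right\}.$$

On $\mathcal H_j$ we have $\mu_j\le e^{-\Gamma_j+\Delta}\nu_j$. In particular, $\mu_j(\mathcal H_j)\le e^{-\Gamma_j+\Delta}$.

**Algorithm 1: HubJoin**

**Require:** Samples $\mathcal X_1,\mathcal X_2$ from $\mu_1,\mu_2$, a pair law $\pi$, a radius $R$ or an integer $k$

▷ **Filtering step:**

1. Discard the points of $\mathcal X_j$ outside $\mathcal H_j$, for $j=1,2$.
2. Sample the bucket maps $F_1,F_2$ of Lemma 2.
3. Store each remaining $y\in\mathcal X_2$ in all buckets of $F_2(y)$.

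▷ **Verifying step:**

4. For each remaining $x\in\mathcal X_1$, compute its distance to the points stored in the buckets of $F_1(x)$.

**Ensure:** The examined pairs within distance $R$, or the $k$ closest examined points for each $x$

**Time complexity.** We use a real RAM with elementary functions, rounding and random sampling. We assume that a matrix decomposition, and the solution of the monotone scalar equation that defines $\pi$, take time $\mathrm{poly}(d)$. We write $O^*(T)$ for $T\,n^{o(1)}\mathrm{poly}(d)$, where the $o(1)$ depends on neither $d$ nor the Gaussian parameters. Changing coordinates takes $O(d^2)$ per point, and each verified pair takes $O(d)$.

## Theoretical Analysis of HubJoin

Throughout, $n$ is large and $c,C>0$ are constants that may change from line to line. A quantity is *negligible* if it is at most $\exp(-cL^{0.6})$. It stays negligible when multiplied by $e^{O(\delta)}$.

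We use two forms of Gaussian hypercontractivity (O'Donnell 2014). First, for $\rho$-correlated standard Gaussian vectors with $\rho\ge0$,

$$\Pr[X\in P,\ Y\in Q]\le\big(\Pr[X\in P]\Pr[Y\in Q]\big)^{1/(1+\rho)}.\tag{2}$$

Second, a centered Gaussian polynomial $Z$ of degree at most 2 has $\|Z\|_4\le3\|Z\|_2$. Hölder's inequality gives $\|Z\|_2/9\le\mathbf E|Z|\le2\|Z\|_2\Pr[Z>0]^{1/2}$. Hence

$$\Pr[Z\ge0]\ge c.\tag{3}$$

**Lemma 1.** *Let $P,Q$ be nondegenerate Gaussians with $\mathrm{Cov}\,P\preceq2\,\mathrm{Cov}\,Q$ and $\mathrm{KL}(P\|Q)\le10L$. Under $P$, for $0\le z\le L$,*

$$\Pr\left[\left|\ln\frac{dP}{dQ}-\mathrm{KL}(P\|Q)\right|>z\right]\le Ce^{-cz^2/L}.$$

*Proof.* After an affine map, $Q$ is standard and $P=N(m,\mathrm{diag}(v_i))$ with $v_i\le2$. For independent standard normals $\xi_i$, the centered log-density is

$$\sum_i\left(\frac{v_i-1}{2}(\xi_i^2-1)+m_i\sqrt{v_i}\,\xi_i\right).$$

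We have $2\,\mathrm{KL}(P\|Q)=\sum_i(v_i-1-\ln v_i+m_i^2)$, and $v-1-\ln v\ge(v-1)^2/4$ on $(0,2]$. So the squared coefficients sum to $O(L)$. Since $|v_i-1|\le1$, Bernstein's inequality bounds the quadratic part. The linear part is normal. □

A joint covariance is at most twice its block diagonal part. Therefore Lemma 1 also applies to a Gaussian *information density* $\iota(u;x)$, the log-density of a joint law with respect to the product of its marginals.

### The Bucket Maps

After separate invertible affine maps of $X$ and $Y$, the pairs $(X_i,Y_i)$ are independent under $\pi$. Each has standard normal marginals and a correlation $\rho_i\in[0,1)$. We call these the *canonical coordinates*. Then $I=\sum_iI_i$ with $I_i=-\frac12\ln(1-\rho_i^2)$.

Given *budgets* $\alpha_i,\beta_i\ge0$ with sums $A$ and $B$, define

$$r_i=\max\left\{0,\ \rho_ie^{-\alpha_i-\beta_i}-\sqrt{(1-e^{-2\alpha_i})(1-e^{-2\beta_i})}\right\},\tag{4}$$

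and put $J_i=-\frac12\ln(1-r_i^2)$ and $J=\sum_iJ_i$.

**Lemma 2.** *Suppose that $\mathrm{Cov}\,\nu_j\preceq\mathrm{Cov}\,\mu_j$ for $j=1,2$, and that $A,B,D\le3L$. There are random maps $F_1,F_2$ from points to finite sets of buckets with the following properties.*

*(a) For $(X,Y)\sim\pi$, the probability that $F_1(X)\cap F_2(Y)=\emptyset$ is negligible.*

*(b) For $(X,Y)\sim\mu_1\otimes\mu_2$,*

$$\mathbf E|F_1(X)|\le e^{A-\Gamma_1+o(L)},\qquad \mathbf E|F_2(Y)|\le e^{B-\Gamma_2+o(L)},$$

$$\mathbf E|F_1(X)\cap F_2(Y)|\le e^{J-D+o(L)}.$$

*(c) The maps take space $O^*(1)$, and $F_j(x)$ can be listed in time $O^*(1+|F_j(x)|)$.*

*Proof.* We work in canonical coordinates. If the second term of the maximum in (4) is negative, we decrease $\alpha_i,\beta_i$ until it is zero. This leaves $r_i$ unchanged. With independent standard normals $\xi_i$, let

$$U_i=\frac{\sqrt{e^{2\beta_i}-1}\,X_i+\sqrt{e^{2\alpha_i}-1}\,Y_i}{\sqrt{1-\rho_i^2}}+\xi_i.$$

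Given $U_i$, the inverse covariance of $(X_i,Y_i)$ is

$$\frac1{1-\rho_i^2}\begin{pmatrix}e^{2\beta_i}&w_i-\rho_i\\ w_i-\rho_i&e^{2\alpha_i}\end{pmatrix},\qquad w_i=\sqrt{(e^{2\alpha_i}-1)(e^{2\beta_i}-1)}.$$

Hence $I(U_i;Y_i|X_i)=\alpha_i$ and $I(U_i;X_i|Y_i)=\beta_i$. The conditional correlation is $r_i$, so $I(X_i;Y_i|U_i)=J_i$. For $T_i=I(U_i;X_i,Y_i)$, the chain rule gives

$$\begin{aligned}T_i-I(U_i;X_i)&=\alpha_i,\qquad T_i-I(U_i;Y_i)=\beta_i,\\ T_i-I(U_i;X_i)-I(U_i;Y_i)&=J_i-I_i.\end{aligned}\tag{5}$$

In particular, $\sum_iT_i\le A+B+I\le9L$.

Call $i$ *heavy* if $T_i>L^{0.9}$. There are $O(L^{0.1})$ heavy coordinates. Group the others greedily into $O(L^{0.1})$ blocks $V$ with $T_V\le2L^{0.9}$. A subscript $V$ denotes a sum for numbers and a restriction for vectors. Each block and each heavy coordinate will give each point a list.

*Blocks.* Draw $\lceil e^{T_V+2\Delta}\rceil$ independent codewords from the law of $U_V$. The list of $x$ contains the indices of the codewords $u$ with

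$$\iota(u;x_V)\ge I(U_V;X_V)-\Delta.$$

The list of $y$ is defined in the same way with $Y_V$. For each fixed $u$, we have $\mathbf E\,e^{\iota(u;X_V)}=1$ under $\nu_1$. By Markov's inequality, $u$ passes the test of $X$ with probability at most $e^{-I(U_V;X_V)+\Delta}$, and similarly for $Y$. So by (5), under $\nu_1\otimes\nu_2$, the two lists and their intersection have expected sizes at most

$$2e^{\alpha_V+3\Delta},\qquad 2e^{\beta_V+3\Delta},\qquad 2e^{J_V-I_V+4\Delta}.$$

Call $u$ *good* for $(x,y)$ if it passes both tests and $\iota(u;x_V,y_V)\le T_V+\Delta$. Let $q(x,y)$ be the conditional probability that $U_V$ is good. By Lemma 1, $\mathbf E_\pi[1-q]$ is negligible, and hence so is $\pi(q<1/2)$. By a change of measure, an independent codeword is good with probability at least $q\,e^{-T_V-\Delta}$. When $q\ge1/2$, the lists are therefore disjoint with probability at most $\exp(-e^\Delta/2)$.

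*Heavy coordinates.* Cut the line into intervals of length $L\sqrt{1-\rho_i^2}=Le^{-I_i}$. The list of $y$ is the interval containing $y_i$. The list of $x$ is the interval containing $x_i$ and its two neighbors. Under $\pi$, the variance of $X_i-Y_i$ is at most $2(1-\rho_i^2)$, so the lists are disjoint with probability at most $2e^{-L^2/4}$. Under $\nu_1\otimes\nu_2$, they meet with probability at most $3Le^{-I_i}$.

*The maps.* For $x\in\mathcal H_j$, let $F_j(x)$ be the Cartesian product of its lists. Otherwise let $F_j(x)$ be empty. By Lemma 1, $\nu_j(\mathcal H_j^c)$ is negligible, so a union bound proves (a).

For (b), we replace $\mu_j$ by $e^{-\Gamma_j+\Delta}\nu_j$ on $\mathcal H_j$. Under $\nu_1\otimes\nu_2$, the blocks and heavy coordinates are independent, so their bounds multiply. The total excess in each exponent is $O(L^{0.1}\Delta)=O(L^{0.9})$.

Each codebook has $e^{O(L^{0.9})}$ words and can be scanned in full. This proves (c). □

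### Similarity Join and Closest Pair

Fix $R>0$, and let $p=\Pr[\|X-Y\|\le R]$ for independent $X\sim\mu_1$ and $Y\sim\mu_2$. We use the pair law

$$\pi(dx,dy)\propto e^{-t\|x-y\|^2/2}\,\mu_1(dx)\,\mu_2(dy).\tag{6}$$

As $t$ grows from 0, $\mathbf E_\pi\|X-Y\|^2$ decreases continuously to 0, and $D$ increases continuously to infinity. We choose the smallest $t\ge0$ with $\mathbf E_\pi\|X-Y\|^2\le R^2$. The tilt adds a positive semidefinite matrix to the inverse covariance, so $\mathrm{Cov}\,\pi\preceq\mathrm{Cov}(\mu_1\otimes\mu_2)$.

**Lemma 3.** *For every set $S$ of pairs,*

$$\Pr\big[\|X-Y\|\le R,\ (X,Y)\in S\big]\le e^{-D}\pi(S).$$

*If $D\le3L$, then $p\ge e^{-D-2\delta}$.*

*Proof.* If $t=0$, then $D=0$, and $p\ge c$ by (3). Otherwise $\ell-D=\frac t2(R^2-\|x-y\|^2)$. So the close pairs are exactly those with $\ell\ge D$, which gives the first claim. By (3) and Lemma 1, $\pi(D\le\ell\le D+\delta)\ge c$. Hence $p\ge ce^{-D-\delta}$. □

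The next lemma shows that hubness alone pays for enough buckets to reduce the collision probability to about $\sqrt p$. The two covariances need not commute. For $0\le x<1$, put

$$h(x)=\tfrac12\big(-\ln(1-x)-x\big),\qquad g(x)=1-e^{-2h(x)}=1-(1-x)e^x.$$

By Jensen's inequality,

$$g(x)=\int_0^xue^u\,du\ge\frac{x^2}{2}e^{2x/3}.\tag{7}$$

**Lemma 4.** *If $\mathrm{Cov}\,\pi\preceq\mathrm{Cov}(\mu_1\otimes\mu_2)$, there are budgets with $A\le\Gamma_1$, $B\le\Gamma_2$ and $J\le D/2$.*

*Proof.* Let $P,Q$ be the inverse covariances of $\mu_1,\mu_2$ in canonical coordinates. The inverse covariance of $\pi$ dominates $\mathrm{diag}(P,Q)$. Restricting this inequality to $(x_i,y_i)$ and inverting gives

$$\begin{pmatrix}1&\rho_i\\ \rho_i&1\end{pmatrix}\preceq\begin{pmatrix}1/P_{ii}&0\\0&1/Q_{ii}\end{pmatrix}.$$

Thus $a_i=1-P_{ii}$ and $b_i=1-Q_{ii}$ lie in $[0,1)$ and satisfy

$$\rho_i^2\le\frac{a_ib_i}{(1-a_i)(1-b_i)}.\tag{8}$$

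Dropping the contribution of the means and using Hadamard's inequality, we get

$$\Gamma_1\ge\tfrac12(\mathrm{tr}\,P-d-\ln\det P)\ge\sum_ih(a_i).$$

Likewise $\Gamma_2\ge\sum_ih(b_i)$. Decrease $a_i,b_i$ until (8) is an equality, and set $\alpha_i=h(a_i)$ and $\beta_i=h(b_i)$. Since $h$ is increasing, $A\le\Gamma_1$ and $B\le\Gamma_2$.

Let $\tau_i=a_i+b_i$. Equality in (8) gives

$$1-\rho_i^2=\frac{1-\tau_i}{(1-a_i)(1-b_i)}.$$

So $\tau_i<1$ and $\alpha_i+\beta_i+I_i=h(\tau_i)$. By (1), $D\ge\sum_ih(\tau_i)$. It remains to prove $2J_i\le h(\tau_i)$.

We drop the index and put $q=\sqrt{ab}\le\tau/2$. Then $\rho e^{-\alpha-\beta}=qe^{\tau/2}$, and (7) gives $\sqrt{g(a)g(b)}\ge\frac{q^2}{2}e^{\tau/3}$. Therefore

$$r\le qe^{\tau/2}-\frac{q^2}{2}e^{\tau/3}\le\frac\tau2e^{\tau/3}\left(e^{\tau/6}-\frac\tau4\right)\le\frac\tau2e^{\tau/3}.$$

The first two steps use that the expression in $q$ is nonnegative and increasing on $[0,1]$. The last holds because the convex function $e^{\tau/6}-\tau/4$ is at most 1 at $\tau=0$ and at $\tau=1$. By (7) again, $2r^2\le g(\tau)$. Hence $(1-r^2)^2\ge1-g(\tau)=e^{-2h(\tau)}$, as required. □

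**Theorem 1.** *For any given mixture and any radius $R>0$, let $M$ be the expected number of pairs within distance $R$. HubJoin runs in expected time $O^*(n+n\sqrt M)$ and reports only such pairs. The expected number that it misses is at most $Me^{-cL^{0.6}}+1/n$.*

*Proof.* Consider each ordered pair of components. We skip it if $D>3L$. By Lemma 3, all skipped cases together contain at most $n^2e^{-3L}=1/n$ close pairs in expectation.

Otherwise we run Algorithm 1 with the law (6) and the budgets of Lemma 4. By Lemmas 2(b) and 3, each point uses $n^{o(1)}$ buckets in expectation, and two distinct points share at most $e^{-D/2+o(L)}\le n^{o(1)}\sqrt p$ buckets in expectation. The average of $p$ over the labels is $M/\binom n2$. By Jensen's inequality, the expected number of verifications is $O^*(n\sqrt M)$.

Finally, apply Lemma 3 to the set of pairs that share no bucket. By Lemma 2(a), the probability that a pair is close and missed is at most $e^{-D}\le pe^{2\delta}$ times a negligible quantity. Summing over pairs proves the claim. □

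**Theorem 2.** *If the components of the given mixture share a covariance, HubJoin finds the exact closest pair with probability $1-o(1)$ in expected time $O^*(n)$.*

*Proof.* Let $\mu$ be a component of largest weight, and let $m=\lfloor n/(2K)\rfloor$. With probability $1-o(1)$, at least $m$ points have its label. Take $\mu_1=\mu_2=\mu$ in (6), choose $t$ so that $D=2\ln m-8\delta$, and set $R^2=\mathbf E_\pi\|X-Y\|^2$. By symmetry, both marginals equal a law $\nu$. By (1), $\Gamma=\mathrm{KL}(\nu\|\mu)\le D/2$.

We first show that a pair within distance $R$ exists. Let $G$ be the symmetric set of pairs that satisfy $D\le\ell\le D+\delta$ and have $d\nu/d\mu\le e^{\Gamma+\delta}$ at both endpoints. All these pairs are within distance $R$. By (3) and Lemma 1, $\pi(G)\ge c$, so $q=(\mu\otimes\mu)(G)\ge e^{-D-2\delta}$. Since $\int e^{\ell(x,y)}\mu(dy)=(d\nu/d\mu)(x)$, every $x$ satisfies

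$$\mu\{y:(x,y)\in G\}\le e^{\Gamma+\delta-D}.$$

Let $N$ count the pairs in $G$ among $m$ samples from $\mu$. Then

$$\mathbf EN=\tbinom m2q\ge ce^{6\delta},\qquad \mathrm{Var}\,N\le\mathbf EN+m^3q\,e^{\Gamma+\delta-D}.$$

By Chebyshev's inequality,

$$\Pr[N=0]\le Ce^{-6\delta}+Ce^{\Gamma+3\delta}/m\le Ce^{-\delta}.$$

Given any two labels, the difference of two points is Gaussian with the same covariance. Its probability of lying in a centered ball is largest when its mean is zero (Anderson 1955). Hence $M\le n^2e^{-D}\le e^{9\delta}$. By Theorem 1, the join at radius $R$ takes expected time $O^*(n)$ and misses no pair with probability $1-o(1)$. □

### Nearest Neighbors

A query is a typical point, so now only one endpoint can be a hub. For any dissimilarity $\mathrm{dist}$ and any $t>0$, we use

$$\pi(dx,dy)=\mu_1(dx)\,\frac{e^{-t\,\mathrm{dist}(x,y)}\,\mu_2(dy)}{\int e^{-t\,\mathrm{dist}(x,z)}\,\mu_2(dz)}.\tag{9}$$

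**Lemma 5.** *Let $\mu_1,\mu_2$ be arbitrary laws. Draw a query $X\sim\mu_1$ and, independently, $N$ points from $\mu_2$. Suppose that $D=\ln(N/k)-3\delta$ and $\pi(|\ell-D|>\delta)\le\eta$. For every set $S$ of pairs, the expected fraction of the $k$ nearest neighbors $y$ of $X$ with $(X,y)\in S$ is at most*

$$e^{4\delta}\pi(S)+2\eta+e^{-\delta}.$$

*Proof.* The set $\mathcal B_x=\{y:\ell(x,y)\ge D-\delta\}$ is a ball around $x$. Except with probability $2\eta$, the query satisfies $\pi(|\ell-D|\le\delta\mid X)\ge1/2$. In that case,

$$\mu_2(\mathcal B_X)\ge\tfrac12e^{-D-\delta}=\frac{k}{2N}e^{2\delta}.$$

By Chebyshev's inequality, $\mathcal B_X$ then contains at least $k$ points, and hence all $k$ nearest neighbors, except with probability $e^{-\delta}$. The expected number of points $y\in\mathcal B_X$ with $(X,y)\in S$ is at most $Ne^{-D+\delta}\pi(S)=ke^{4\delta}\pi(S)$. □

**Lemma 6.** *Let $\mu_1,\mu_2$ be Gaussians with a common covariance, and let $\mathrm{dist}(x,y)=\|x-y\|^2/2$. The law (9) satisfies $\mathrm{Cov}\,\nu_j\preceq\mathrm{Cov}\,\mu_j$, and there are budgets with $B\le\Gamma_2$ and $J\le A\le2D/3$.*

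*Proof.* After an affine map, $\mu_2$ is standard, $\mu_1$ is its shift by a vector $m$, and $\mathrm{dist}(x,y)=\frac12\sum_i\lambda_i(x_i-y_i)^2$. Put $a_i=t\lambda_i/(1+t\lambda_i)$ and $b_i=a_i(1-a_i)\le1/4$. Under $\pi$,

$$Y_i=a_iX_i+\sqrt{1-a_i}\,\xi_i$$

with independent standard normals $\xi_i$. So $\mathrm{Var}\,Y_i=1-b_i$ and $\rho_i^2=a_i^2/(1-b_i)$. Let $D_i=h(a_i)+a_i^2/2$, which is at least $3a_i^2/4$. We have

$$\Gamma_1=0,\qquad \Gamma_2=\sum_i\left(h(b_i)+\frac{a_i^2m_i^2}{2}\right),\qquad D=\sum_i\left(D_i+\frac{a_i^2m_i^2}{2}\right).\tag{10}$$

Set $\alpha_i=2D_i/3$ and $\beta_i=h(b_i)$. It remains to prove $J_i\le\alpha_i$, that is, $r_i\le\sqrt{1-e^{-2\alpha_i}}$. We drop the index and put $z=\sqrt{g(b)}$. By (4), this is equivalent to

$$\rho^2\,\frac{1-z}{1+z}\le e^{2\alpha}-1.$$

By (7), $z\ge b/\sqrt2$. Since $b\le1/4$,

$$\frac{1-z}{1+z}\le e^{-2z}\le e^{-\sqrt2\,b}\le1-b.$$

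So the left side is at most $a^2$, and $a^2\le2\alpha\le e^{2\alpha}-1$. □

**Theorem 3.** *Suppose that the components of the given mixture share a covariance, and let $1\le k<n$. HubJoin builds an index in expected time and space $O^*(n)$. It answers an independent query from the mixture in expected time $O^*(n^{2/3}k^{1/3})$, and misses an expected fraction at most $e^{-cL^{0.1}}$ of the true $k$ nearest neighbors. With the same recall, it computes the kNN graph in expected time $O^*(n^{5/3}k^{1/3})$.*

*Proof.* Condition on all labels. We build one index for each query component $\mu_1$ and each data component $\mu_2$. Let $N$ be the number of points in the latter. If $N\le ke^{4\delta}$, we scan them all, which is within the time bound.

Otherwise we choose $t$ in (9) so that $D=\ln(N/k)-3\delta$. This is possible by (10). We use the budgets of Lemma 6. By Lemma 2, the index has expected size $O^*(N)$. In expectation, a query opens at most $e^{2D/3+o(L)}$ buckets, and the number of points it meets is at most

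$$Ne^{-D/3+o(L)}\le n^{2/3+o(1)}k^{1/3}.$$

Since $\mathrm{Cov}\,\pi\preceq2\,\mathrm{Cov}(\mu_1\otimes\mu_2)$, Lemma 1 allows $\eta=Ce^{-cL^{0.1}}$ in Lemma 5. We apply that lemma to the set of pairs that share no bucket, whose expected $\pi$-measure is negligible. A true neighbor is among the $k$ nearest within its own component, and it is returned whenever it is examined. Summing over the $K$ components gives the recall bound.

For the graph, we use each point as a query against the others, with $N-1$ in place of $N$ for its own component. Given the labels, the query, the other points and the bucket maps are independent. So the same bounds apply. □

**Remark.** For polylogarithmic $k$, a $1-o(1)$ fraction of the lists are therefore exactly right. For every $k$, the histogram of k-occurrences has expected $\ell_1$ error $o(kn)$.

**Unknown parameters.** For a single Gaussian $\mu$ with $d\le n^{1/3}$, the model need not be given. Set aside $\lceil n^{0.9}\rceil$ points, and let $\hat\mu$ be the Gaussian with their empirical mean and covariance. In coordinates where $\mu$ is standard, the expected squared Euclidean and Frobenius errors are $O(d^2n^{-0.9})$. So both errors are at most $n^{-0.1}$ with probability $1-o(1)$. On this event, Bernstein's inequality gives $|\ln(d\mu/d\hat\mu)|\le1$ outside a set of probability $\exp(-cn^{0.1})$ under either law.

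We run HubJoin for $\hat\mu$ on the remaining points. The estimates above rest on integrals of nonnegative, polynomially bounded functions of at most three points. Each such integral changes by a constant factor and a superpolynomially small term. By symmetry, the points set aside belong to an expected $O(n^{-0.1})$ fraction of the wanted pairs. Hence the guarantees of Table 1 hold conditionally on an event of probability $1-o(1)$.

### The Exponents Are Optimal for Bucketing

A *bucketing scheme* is any random pair of maps $F_1,F_2$ from points to finite subsets of a countable set. It may depend on the distribution but not on the sample. It finds the pairs that share a bucket. Its cost is

$$n\,\mathbf E|F_1(X)|+n\,\mathbf E|F_2(Y)|+n^2\,\mathbf E|F_1(X)\cap F_2(Y)|$$

for independent data points $X,Y$. Evaluating the maps is free. The model contains sample-independent locality-sensitive hashing and filtering, and HubJoin on a single Gaussian.

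**Theorem 4.** *Let the data be standard normal with $d/\ln n\to\infty$. A bucketing scheme whose expected recall is at least a positive constant has cost at least $n^{1-o(1)}\sqrt M$ for a join of expected size $M\ge1$. For the kNN graph, its cost is at least $n^{5/3-o(1)}k^{1/3}$.*

*Proof.* We may assume that the cost is at most $n^2$. For the graph we may also assume $n-1>ke^{4\delta}$, since the cost is at least the expected number of pairs found. Let $\mu$ be the standard normal law, and let $\pi$ be the law used in Theorem 1 or Theorem 3. In both cases $D\le2L$; for the join this follows from $1\le M\le n^2e^{-D}$. All canonical correlations equal some $\rho$, and $\rho\to0$ because $I\le2L=o(d)$.

By Lemma 3 or Lemma 5, the pairs that share a bucket have expected $\pi$-measure at least $ce^{-4\delta}$. Remove from side $j$ the points with $d\nu_j/d\mu>e^{\Gamma_j+\Delta}$. By Lemma 1, this loses negligible $\pi$-measure. Let $P_u,Q_u$ be the remaining sets sent to bucket $u$ by the two maps, and put $w_u=\nu_1(P_u)\nu_2(Q_u)$. With $\gamma=2\rho/(1+\rho)$, inequality (2) and Hölder's inequality give

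$$n^{-o(1)}\le\mathbf E\sum_uw_u^{1/(1+\rho)}\le\Big(\mathbf E\sum_uw_u\Big)^{1-\gamma}\Big(\mathbf E\sum_u\sqrt{w_u}\Big)^{\gamma}.$$

Since $\sqrt{w_u}\le e^{D+\Delta}(\mu(P_u)+\mu(Q_u))$, the last expectation is at most $n^4$. As $\gamma\to0$, we get $\mathbf E\sum_uw_u\ge n^{-o(1)}$. So the cost is at least

$$n^2\,\mathbf E\sum_u\mu(P_u)\mu(Q_u)\ge n^{2-o(1)}e^{-\Gamma_1-\Gamma_2}.$$

For the join, $(X+Y)/\sqrt2$ is standard under $\pi$, and $(X-Y)/\sqrt2$ is independent of it with some coordinate variance $1-2a$. Thus $D=d\,h(2a)$ and $\Gamma_1=\Gamma_2=d\,h(a)$. Since $a\to0$ and $h(a)\sim a^2/4$, we have $\Gamma_1+\Gamma_2=D/2+o(L)$. The bound follows from $M\le n^2e^{-D}$.

For the graph, (10) gives in the same way $\Gamma_1=0$ and $\Gamma_2=D/3+o(L)$, where $D=\ln(n/k)+o(L)$. □

## SamHub as a kNN Graph Algorithm

We now show that in high dimension the hubs can be exploited without a model, and for other distances. SamHub computes the exact lists of $s$ uniformly sampled points, keeps the $s$ most frequent points as a candidate set $\mathcal C$, and computes $kNN(x,\mathcal C)$ for every $x\in\mathcal X$. It uses $O(sn)$ distances. Ties are broken by index.

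Let the coordinates be i.i.d. from a fixed law, and let $\mathrm{dist}(x,y)=\sum_i\varphi(x_i,y_i)$ for a fixed bounded symmetric function $\varphi$. We also allow $\varphi(u,v)=(u-v)^2$ with standard normal coordinates. For independent coordinates $U,V$, write

$$\varphi(u,v)=\mathbf E\varphi+\varphi_1(u)+\varphi_1(v)+\varphi_2(u,v),\qquad \varphi_1(u)=\mathbf E\varphi(u,V)-\mathbf E\varphi.$$

Let $\sigma_j^2=\mathrm{Var}\,\varphi_j$, assume $\sigma_2>0$, and define

$$\theta=\frac{\sigma_2^2}{\sigma_1^2+\sigma_2^2}.$$

An algorithm is *comparison-based* if it adaptively chooses distances to evaluate and sees only their relative order. SamHub is such an algorithm.

**Theorem 5.** *Fix $k$.*

*(a) Let $d/\ln n\to\infty$ and $s=\lceil n^{\theta+\epsilon}\rceil$ for a fixed $0<\epsilon<1-\theta$. Then $kNN(x,\mathcal C)=kNN(x,\mathcal X)$ for an expected $1-o(1)$ fraction of the points.*

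*(b) There is a function $d_0(n)$ with the following property for all $d\ge d_0(n)$. Every comparison-based algorithm that outputs $k$ neighbors per point, with expected recall at least a positive constant, evaluates at least $n^{1+\theta-o(1)}$ distances in expectation.*

*Proof.* (a) Take both $\mu_1$ and $\mu_2$ in (9) to be the data distribution, and first let $\varphi$ be bounded. In one coordinate, the relative density of $\pi$ is $1-t(\varphi_1(v)+\varphi_2(u,v))+O(t^2)$. That of $\nu_2$ is $1-t\varphi_1(v)+O(t^2)$. Hence

$$D=\tfrac12dt^2\big(\sigma_1^2+\sigma_2^2+O(t)\big),\qquad \Gamma_2=\tfrac12dt^2\big(\sigma_1^2+O(t)\big).$$

We can choose $t=O(\sqrt{L/d})$ with $D=\ln((n-1)/k)-3\delta$. Then $\Gamma_2=(1-\theta+o(1))L$. Both $\ell$ and $\ln(d\nu_2/d\mu_2)$ are sums of $d$ independent terms of size $O(t)$, so Hoeffding's inequality gives the tail bound of Lemma 1. In the normal case $\theta=2/3$, and the same two facts follow from (10) and Lemma 1.

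Thus $\mathcal H_2$ contains at most $n^{\theta+o(1)}$ data points in expectation. By Lemma 5 with $S=\{(x,y):y\notin\mathcal H_2\}$, these points fill all but an expected $o(1)$ fraction of the list entries. The union of the sampled lists therefore has expected size at most $n^{\theta+o(1)}+o(ks)=o(s)$. With probability $1-o(1)$, it is contained in $\mathcal C$.

A point with k-occurrence $f$ is absent from this union with probability at most $e^{-sf/n}$. So it accounts for at most $fe^{-sf/n}\le n/s$ lost entries in expectation. Summing over $\mathcal H_2$ gives $o(n)$. Hence all but an expected $o(n)$ true lists lie inside $\mathcal C$, and each such list is computed exactly.

(b) Fix $n$, and rescale $\varphi$ so that $\sigma_1^2+\sigma_2^2=1$. The terms $\varphi_1$ for different points and $\varphi_2$ for different pairs are all uncorrelated. By the multivariate central limit theorem, as $d\to\infty$ the centered distances divided by $\sqrt d$ converge jointly to

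$$\sigma_1(G_i+G_j)+\sigma_2\xi_{ij},$$

where the $G_i$ and the $\xi_{ij}=\xi_{ji}$ are independent standard normals. These limits are almost surely distinct, so the law of the ordering converges in total variation. Choose $d_0(n)$ so that this distance is at most $n^{-3}$. It then suffices to treat the limit.

Point $i$ ranks the other points by $S_{ij}=\sigma_1G_j+\sigma_2\xi_{ij}$. For fixed $i$ these are independent standard normals, so the $k$ smallest are $-(1+o(1))\sqrt{2L}$ with probability $1-o(1)$. Moreover, $\xi_{ij}-\sqrt\theta\,S_{ij}$ has variance $1-\theta$ and is independent of the whole row $(S_{ij})_j$. For any fixed $\epsilon\in(0,1)$, all but an expected $o(1)$ fraction of the true entries therefore satisfy

$$\xi_{ij}\le-(1-\epsilon)\sqrt{2\theta L}.\tag{11}$$

Suppose that the algorithm evaluates $T$ distances in expectation. We make it also evaluate the at most $kn$ pairs that it outputs. For a newly evaluated pair, $\xi_{ij}$ is independent of everything seen so far, so (11) holds with probability at most $n^{-(1-\epsilon)^2\theta}$. Each pair accounts for at most two entries. Hence

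$$2(T+kn)\,n^{-(1-\epsilon)^2\theta}\ge ckn.$$

Since $\theta>0$ and $\epsilon$ is arbitrary, the claim follows. □

**Remark.** For uniform data in $[0,1]^d$, direct integration gives $\theta=5/6$ for L2, $\theta=8/9$ for L1, and $\theta=1/4$ for the dot product. This is consistent with the finding of Dong et al. (2025) that SamHub is most accurate for the dot product. For uniform binary data with the Hamming distance, $\varphi_1=0$ and $\theta=1$. There the hub effect is absent, and part (b) requires $n^{2-o(1)}$ distances.

## Conclusion

For samples from a given Gaussian, hubs break the quadratic barrier for every covariance and dimension, up to factors polynomial in $d$. The exact closest pair takes almost linear time. With recall $1-o(1)$, a join takes time $O^*(n+n\sqrt M)$ and the kNN graph takes time $O^*(n^{5/3}k^{1/3})$. Sample-independent bucketing cannot improve these exponents.

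The results are average-case and asymptotic. The $n^{o(1)}$ factor in our proofs is $\exp(O(\ln^{0.9}n))$, and we have not evaluated HubJoin experimentally. The lower bounds apply only to the two stated models. It remains open whether an algorithm as simple as SamHub attains the exponent $5/3$ for all covariances.

## References

Alman, J.; Andoni, A.; and Zhang, H. 2024. Faster Algorithms for Average-Case Orthogonal Vectors and Closest Pair Problems. arXiv:2410.22477.

Anderson, T. W. 1955. The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities. *Proceedings of the American Mathematical Society*, 6(2): 170–176.

Andoni, A.; Laarhoven, T.; Razenshteyn, I.; and Waingarten, E. 2017. Optimal Hashing-based Time-Space Trade-offs for Approximate Near Neighbors. In *Proceedings of SODA*.

Becker, A.; Ducas, L.; Gama, N.; and Laarhoven, T. 2016. New Directions in Nearest Neighbor Searching with Applications to Lattice Sieving. In *Proceedings of SODA*.

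Dong, H.; Zeng, L.; Zhao, Z.; Silvestri, F.; and Pham, N. 2025. On Finding Hubs in High Dimensions with Sampling. In *Proceedings of the AAAI Conference on Artificial Intelligence*.

Dubiner, M. 2010. Bucketing Coding and Information Theory for the Statistical High-Dimensional Nearest-Neighbor Problem. *IEEE Transactions on Information Theory*, 56(8).

Kane, D. M.; and Williams, R. R. 2019. The Orthogonal Vectors Conjecture for Branching Programs and Formulas. In *Proceedings of ITCS*.

Karthik C. S.; and Manurangsi, P. 2019. On Closest Pair in Euclidean Metric: Monochromatic Is as Hard as Bichromatic. In *Proceedings of ITCS*.

Khanna, S.; Padaki, A.; and Waingarten, E. 2026. Learning Partition Trees for Nearest Neighbor Search. arXiv:2607.09909.

Kontoyiannis, I.; and Zamir, R. 2006. Mismatched Codebooks and the Role of Entropy Coding in Lossy Data Compression. *IEEE Transactions on Information Theory*, 52(5).

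O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Radovanović, M.; Nanopoulos, A.; and Ivanović, M. 2010. Hubs in Space: Popular Nearest Neighbors in High-dimensional Data. *Journal of Machine Learning Research*, 11: 2487–2531.

Tanaka, K.; Matsui, Y.; and Satoh, S. 2021. Efficient Nearest Neighbor Search by Removing Anti-hub. In *Proceedings of ICMR*.

Vaidya, P. M. 1989. An O(n log n) Algorithm for the All-Nearest-Neighbors Problem. *Discrete & Computational Geometry*, 4: 101–115.

Valiant, G. 2015. Finding Correlations in Subquadratic Time, with Applications to Learning Parities and the Closest Pair Problem. *Journal of the ACM*, 62(2).

Zamir, R.; and Rose, K. 2001. Natural Type Selection in Adaptive Lossy Compression. *IEEE Transactions on Information Theory*, 47(1).
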